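\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\inter}{int}

\title{Stable Lower Bounds for Frank--Wolfe Without a Slow Start}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On $p$-uniformly convex sets, the Frank--Wolfe (FW) algorithm with exact line search minimizes a smooth, strongly convex function at the rate $O(T^{-p/(p-1)})$. The matching lower bounds in fixed dimension use special starting points, and for $2\le p<3$ the known slow trajectories are unstable. We ask whether slow convergence is necessarily fragile below $p=3$, and show that it is not. In every dimension $d\ge3$, on every $\ell_p$ ball with $p\ge2$ and on every strongly convex body (with $p=2$), we construct an objective on which FW has error $\Theta(T^{-p/(p-1)})$ from \emph{every} start outside a prescribed, arbitrarily small neighborhood of the optimizer. The bound survives small adversarial relative errors in all step sizes. The proof replaces the usual zigzag by an attracting cycle of period three. Open sets of slow starts also occur for quadratics, including one with condition number $1.2216$ on the Euclidean ball.
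\end{abstract}

\section{Introduction}

The Frank--Wolfe (FW) algorithm \citep{fw56} approaches the problem
\[
  \min_{x\in\C} f(x)
\]
through a linear minimization oracle (LMO) for the compact convex set $\C\subset\R^d$. If $f$ is smooth and strongly convex and $\C$ is $p$-uniformly convex, its error after $T$ steps is $O(T^{-p/(p-1)})$ \citep{gh15,kdp21}.

\citet{hrp26} proved that this rate is attained for $p\ge3$ when $e_1$ is projected onto the $\ell_p$ ball. Their trajectory starts near a particular curve and zigzags towards $e_1$. After rescaling, the zigzag is a fixed point of a scalar map with multiplier $-2/(p-1)$. It attracts nearby trajectories for $p>3$, is marginal at $p=3$, and repels for $p<3$. The evidence at $p=2$ points the same way. On the Euclidean disk, the known slow trajectories amplify initial errors by about one bit per iteration, and the starts that follow their slow envelope form a null set \citep{pok26a}. Experiments from other starts show errors closer to $T^{-4}$ than to $T^{-2}$ \citep{hdz26}.

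This raises a question about the threshold itself.
\begin{center}
\emph{For $p<3$, is the worst-case rate of FW confined to unstable trajectories?}
\end{center}
If it were, a random start or a little noise would be a free way to accelerate the method. We show that the answer is no in every dimension $d\ge3$. The threshold $p=3$ belongs to the zigzag. With two directions transverse to the normal at the optimizer, the iterates can travel around a triangle instead, and this motion can be attracting for every $p\ge2$. Attraction also removes the need for a special start, because two additional convex terms in the objective steer all distant points into the basin of the triangle.

\paragraph{Contributions.} All results concern dimensions $d\ge3$.
\begin{itemize}
\item On every $\ell_p$ ball with $p\ge2$, and on every strongly convex body, we give an objective on which the upper bound is attained from all starts outside a prescribed neighborhood of the optimizer, even with inexact line search (Theorem~\ref{thm:main}).
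\item For every $p\ge2$, we give a projection problem over a $p$-uniformly convex set with an open set of slow starts. This result also covers short steps (Theorem~\ref{thm:projection}).
\item We find open sets of slow starts in two standard problems. The first is minimization over the Euclidean ball, for an open set of well-conditioned quadratics. The second is the unmodified problem of \citet{hrp26}, for $p$ slightly above $2$ and suitable $d$ (Theorem~\ref{thm:quadratic}).
\end{itemize}

\paragraph{Related work.} Table~\ref{tab:rates} compares the closest results in fixed dimension.

\emph{Upper bounds.} The rate $O(T^{-2})$ on strongly convex sets is due to \citet{gh15}, and its extension to $p>2$ to \citet{kdp21}. Other LMO-based methods achieve the faster rate $T^{-(p+2)/(p-1)}$ \citep{pok26b}, so the bounds studied here are specific to the FW update.

\emph{Lower bounds.} Slow zigzagging on polytopes goes back to \citet{cc68}. On the disk, \citet{hdz26} construct a slow start for each horizon, and \citet[Theorem~A.4]{pok26a} obtains infinite slow trajectories together with the null-set result above. Slow trajectories on planar $\ell_p$ balls are also reported in \citet[after Corollary~3.5]{pok26b}. The oracle lower bounds of \citet{gl26} and \citet{pok26a,pok26b} cover much larger classes of methods, but their dimension grows with $T$. We take the scaling of the transverse variable, and the strategy of proving contraction in that variable, from \citet{hrp26}.

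\emph{Adjacent settings.} The study of optimization methods through attractors of their renormalized dynamics goes back to \citet{aka59}; see \citet{pwz00}. Objectives built around stable cycles are known for the heavy-ball method \citep{lrp16,gtd23}, and \citet{bcp22} build objectives around non-convergent FW trajectories. For isotropic objectives our rescaled map is a Polyak step with an underestimated optimal value, whose instability is studied by \citet{od25}.

\begin{table}[t]
\centering\small
\caption{Lower bounds of order $T^{-p/(p-1)}$ for FW with exact line search in fixed dimension. SC means strongly convex and UC uniformly convex. The last four rows also hold under small relative errors in the step sizes.}
\label{tab:rates}
\medskip
\begin{tabular}{llll}
\toprule
Work & $\C$ & $f$ & Slow starts\\
\midrule
\citet{hdz26} & $B_2$ & projection & one for each horizon\\
\citet{pok26a} & $B_2$ & projection & an uncountable null set\\
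\citet{hrp26} & $B_p$, $p\ge3$ & projection & near a slow curve\\
\midrule
Theorem~\ref{thm:main} & $B_p$, $p\ge2$; any SC body & smooth, SC & all with $\norm{x_0-x^*}\ge\delta$\\
Theorem~\ref{thm:projection} & a $p$-UC body, $p\ge2$ & projection & an open set\\
Theorem~\ref{thm:quadratic}(a) & $B_2$ & quadratic & an open set\\
Theorem~\ref{thm:quadratic}(b) & $B_p$, $2<p<p_0$ & projection & an open set\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Preliminaries.} Unmarked norms are Euclidean, and $B_p$ is the unit $\ell_p$ ball. An objective is \emph{smooth} if its gradient is Lipschitz on $\R^d$. A \emph{body} is a compact convex set with nonempty interior. It is \emph{$p$-uniformly convex} if, for some $c>0$, it contains the ball of radius $c\,s(1-s)\norm{x-y}^p$ around $sx+(1-s)y$ whenever it contains $x,y$ and $s\in[0,1]$. \emph{Strongly convex} means $2$-uniformly convex. Throughout,
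\[
  p\ge2,\qquad q=\frac{p}{p-1},\qquad \alpha=\frac1q,\qquad \beta=1+\alpha,\qquad h_t=f(x_t)-f(x^*).
\]

\begin{definition}[Inexact runs]
An \emph{$\eta$-step} from $x\in\C$ is $x'=x+\gamma(v-x)$, where $v$ minimizes $\ip{\nabla f(x),\cdot}$ over $\C$, and $\gamma\in[0,1]$ satisfies
\[
  |\gamma-\gamma^*|\le\eta\gamma^*,\qquad \gamma^*=\arg\min_{s\in[0,1]}f(x+s(v-x)).
\]
An \emph{$\eta$-run} is any sequence of $\eta$-steps. A problem is \emph{stably slow} if there are $\eta>0$ and a nonempty open set $U\subset\inter\C$ such that every $\eta$-run from $U$ has $h_T=\Theta(T^{-q})$.
\end{definition}

Thus $0$-runs are FW with exact line search. Runs are unaffected by affine changes of coordinates and by positive scalings of $f$.

\section{Lower bound without a slow start}

We first reduce FW near a boundary optimizer to a map on $\R^{n}$, where $n=d-1\ge2$. Let $\C$ be a strictly convex body, and use affine coordinates $x=(u,w)\in\R\times\R^n$ in which $x^*=0\in\C\subset\{u\ge0\}$. The function
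\[
  \sigma(\rho)=\max_{(u,w)\in\C}\bigl(-u-\ip{\rho,w}\bigr)
\]
is convex and $C^1$. The LMO answer to the direction $(1,\rho)$ is
\begin{equation}\label{eq:lmo}
  v(\rho)=\bigl(\ip{\rho,\nabla\sigma(\rho)}-\sigma(\rho),\;-\nabla\sigma(\rho)\bigr).
\end{equation}

\begin{definition}[Profile]
The strictly convex body $\C$ has \emph{profile} $\psi$ at $x^*$ if $s^{-q}\sigma(sy)\to\psi(y)$ for every $y\in\R^n$ as $s\downarrow0$, where $\psi$ is $C^1$ and positive away from $0$.
\end{definition}

A profile is convex and positively $q$-homogeneous. For $B_p$ at $e_1$, with $u=1-x_1$, we have $\sigma(\rho)=\norm{(1,\rho)}_q-1$, so the profile is
\[
  \psi_q(y)=\tfrac1q\norm{y}_q^q.
\]
Every strongly convex body has profile $\psi_2$ at some boundary point in suitable coordinates (Lemma~\ref{lem:profile}).

Call $\varphi:\R^n\to\R$ \emph{admissible} if $\nabla^2\varphi\succ0$ everywhere and
\[
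  \varphi(z)=\tfrac12\ip{z,Az}+\chi(z),
\]
where $A\succ0$ and $\chi$ is a compactly supported $C^\infty$ function of the first two coordinates. Lemma~\ref{lem:objective} provides a smooth, strongly convex objective $f_\varphi$ with $f_\varphi(0)=0$ and $\nabla f_\varphi(0)=0$ such that
\begin{equation}\label{eq:objective}
  f_\varphi(u,u^\beta z)=\tfrac12u^2+u^{2\beta}\varphi(z)\qquad\text{for all small }u>0\text{ and all }z.
\end{equation}
If $\chi=0$, then $f_\varphi$ is the quadratic $\frac12u^2+\frac12\ip{w,Aw}$.

In the variable $z=w/u^\beta$, the FW step has a limit as $u\downarrow0$. For $z$ with $y=\nabla\varphi(z)\ne0$, put $g=\nabla\psi(y)$ and
\begin{equation}\label{eq:Lambda}
  \Lambda_z(\lambda)=\ip{g,\;y-\nabla\varphi(z-\lambda g)}-1-\psi(y).
\end{equation}
Here $g\neq0$ because $\ip{g,y}=q\psi(y)>0$. The function $\Lambda_z$ is negative at $0$, and its slope is bounded below by a positive multiple of $\norm{g}^2$. It therefore has a unique root $\lambda(z)>0$, which depends continuously on $z$. The \emph{rescaled map} of the pair $(\psi,\varphi)$ is
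\begin{equation}\label{eq:F}
  F(z)=z-\lambda(z)g .
\end{equation}
With one transverse variable and $\psi=\psi_q$, the same formula sends $y>0$ to $y/p-y^{1-q}$. Up to sign, this is the leading-order map of \citet{hrp26}.

A \emph{trapping region} is a nonempty compact set $K$ in the domain of $F$ with $F(K)\subset\inter K$. A cycle of $F$ is \emph{attracting} if $F$ is $C^1$ near it and the product of the Jacobians along it has spectral radius less than one.

\begin{proposition}\label{prop:trap}
Let $\C$ have profile $\psi$, let $\varphi$ be admissible, and put $f=f_\varphi$.
\begin{enumerate}
\item[(a)] Let $K$ be a trapping region. There are $\eps,\eta,c_1,c_2>0$ such that
\[
  U=\{(u,u^\beta z):\ u>0,\ z\in\inter K,\ f(u,u^\beta z)<\eps\}
\]
is a nonempty open subset of $\inter\C$, and every $\eta$-step from $x\in U$ ends at a point $x'\in U$ with
\begin{equation}\label{eq:increment}
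  c_1\le f(x')^{-\alpha}-f(x)^{-\alpha}\le c_2 .
\end{equation}
In particular, the problem is stably slow.
\item[(b)] Every attracting cycle lies in a trapping region for which $T^qh_T$ converges to the same positive constant along all $0$-runs from $U$.
\end{enumerate}
\end{proposition}

The proofs are in Appendix~\ref{sec:proofs}.

\subsection{Construction of the attracting cycle}

Consider a cycle $(z_j)$ of $F$ with the corresponding $y_j,g_j,\lambda_j$. Suppose that $\psi$ is $C^2$ near each $y_j$, and set
\[
  H_j=\nabla^2\psi(y_j),\qquad \zeta_j=H_j(y_j-y_{j+1}).
\]
Homogeneity gives $H_jy_j=(q-1)g_j$. The line-search condition $\Lambda_{z_j}(\lambda_j)=0$ reads
\begin{equation}\label{eq:ls}
  \ip{g_j,y_j-y_{j+1}}=1+\psi(y_j).
\end{equation}
Differentiating it, with dots denoting first-order perturbations, gives
\begin{equation}\label{eq:lin1}
  \ip{g_j,\dot y_{j+1}}=\ip{\zeta_j,\dot y_j}.
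\end{equation}

This identity explains the threshold $p=3$. A cycle of period two satisfies $\lambda_0g_0+\lambda_1g_1=0$. For $\psi=\psi_q$ this forces $y_1=-sy_0$ with $s>0$, so $\zeta_0$, $\zeta_1$ and $g_1$ are all parallel to $g_0$. By \eqref{eq:lin1}, one period multiplies $\ip{g_0,\dot y}$ by
\[
  (q-1)^2(1+s)(1+1/s)\ \ge\ \frac{4}{(p-1)^2}.
\]
For $p<3$ such a zigzag is therefore unstable, whatever the dimension and whatever $\varphi$.

On a triangle these vectors need not be parallel. We use the Hessians of $\varphi$ at the three vertices to turn the perturbations, so that one step nearly annihilates one component and the next step nearly annihilates the other.

\begin{proposition}\label{prop:triangle}
For every $p\ge2$ there is an admissible $\varphi:\R^2\to\R$ such that the rescaled map of $(\psi_q,\varphi)$ has an attracting cycle of period three.
\end{proposition}

Further coordinates can be added while keeping a trapping region (Lemma~\ref{lem:lift}).

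\subsection{Establishing the lower bound}

It remains to bring distant starts into $U$. We choose a chord $[v_1,v_2]$ of $\C$ on which $f$ is minimized at a point of $U$. One added term makes the LMO return nearly $v_1$ at every distant start, and FW takes a full step there. A second term makes the LMO return nearly $v_2$ near $v_1$, and the line search then stops in $U$. Both terms vanish on the rest of the run.

\begin{proposition}\label{prop:funnel}
In the setting of Proposition~\ref{prop:trap}(a), let $D\subset\C\setminus\{0\}$ be compact. There are linear functions $\ell_1,\ell_2$, positive constants $P_1,P_2,\theta_1,\theta_2,\eta$, and a compact set $S_0\subset U$ such that
\[
  \tilde f=f+P_1(\ell_1-\theta_1)_+^2+P_2(\ell_2-\theta_2)_+^2
\]
has the following property. Every $\eta$-run for $\tilde f$ from $D$ has $x_2\in S_0$, and $(x_t)_{t\ge2}$ is an $\eta$-run for $f$ along which $\tilde f=f$.
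\end{proposition}

\begin{theorem}\label{thm:main}
Let $d\ge3$, and let $\C\subset\R^d$ be either
\begin{enumerate}
\item[(i)] the ball $B_p$ with $p\ge2$, or
\item[(ii)] any strongly convex body, in which case put $p=2$.
\end{enumerate}
There is a point $x^*\in\partial\C$, equal to $e_1$ in case (i), such that the following holds. For every $\delta>0$ there are a smooth, strongly convex $f:\R^d\to\R$ minimized at $x^*$ and constants $\eta,c,c'>0$ such that every $\eta$-run from every $x_0\in\C$ with $\norm{x_0-x^*}\ge\delta$ satisfies
\[
  c\,T^{-p/(p-1)}\ \le\ f(x_T)-f(x^*)\ \le\ c'\,T^{-p/(p-1)}\qquad\text{for all }T\ge2 .
\]
For $d=3$ and exact line search, $T^{p/(p-1)}h_T$ converges to a positive constant that depends on neither $x_0$ nor $\delta$.
\end{theorem}

The objective is chosen before the start, the horizon and the errors. Case (ii) includes $B_p$ for $1<p\le2$, so the theorem matches the known upper bound on every $\ell_p$ ball with $1<p<\infty$. It also shows that, for $d\ge3$, no further assumption on a strongly convex body alone can yield an $o(T^{-2})$ guarantee from almost every start.

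The condition number of $f$ depends on $\delta$, and the conclusion cannot extend to all $x_0\ne x^*$. To see this, let $f$ be any $L$-smooth, $\mu$-strongly convex function with $\nabla f(0)=0$, and define $x_s=(u_s,w_s)$ by $\nabla f(x_s)=(s,0)$ for $s>0$. Then $\mu\norm{x_s}^2\le su_s\le L\norm{x_s}u_s$, so $x_s$ is feasible for small $s$ by Lemma~\ref{lem:profile}(a). At $x_s$ the LMO returns $x^*$, and exact line search terminates in one step.

\section{Extension to quadratic objectives}

The objectives in Theorem~\ref{thm:main} are not quadratic, and their short steps differ from their line-search steps. Stable slow convergence also occurs for the simplest objectives. For $\varphi=\frac12\norm{\cdot}^2$ we have $y=z$, and \eqref{eq:F} becomes
\begin{equation}\label{eq:polyak}
  F(y)=y-\frac{1+\psi(y)}{\norm{\nabla\psi(y)}^2}\nabla\psi(y).
\end{equation}
A triangle can now be stabilized by the curvature of the set.

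\begin{theorem}\label{thm:projection}
For every $p\ge2$ and $d\ge3$ there are a $p$-uniformly convex body $\C\subset\R^d$ and a point $x^*\in\partial\C$ such that $\min_{x\in\C}\norm{x-x^*}^2$ is stably slow.
\end{theorem}

For this objective the short step with $L=2$ equals the exact step, so the theorem covers both rules.

Finally, we restrict both the set and the objective to standard ones. For $\psi=\psi_2$ and $\varphi(z)=\frac12\sum_ia_iz_i^2$, the variables $m_i=y_i^2/2$ evolve by
\begin{equation}\label{eq:mass}
  m_i'=(1-a_i\lambda)^2m_i,\qquad \lambda=\frac{1+\sum_im_i}{2\sum_ia_im_i}.
\end{equation}
Lemma~\ref{lem:four} proves that this rational map has an attracting cycle of period four when $(a_1,a_2)=(1,1.2216)$.

\begin{theorem}\label{thm:quadratic}\leavevmode
\begin{enumerate}
\item[(a)] Let $d\ge3$ and $Q_0=\diag(1,\,1,\,1.2216,\,1.1,\dots,1.1)$, where $1.1$ occurs $d-3$ times. For every symmetric $Q$ close enough to $Q_0$, the problem
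\[
  \min_{x\in B_2}\ip{x-e_1,Q(x-e_1)}
\]
is stably slow, with rate $T^{-2}$.
\item[(b)] There is $p_0\in(2,3)$ such that for every $p\in(2,p_0)$ the problem $\min_{x\in B_p}\norm{x-e_1}^2$ is stably slow in dimension $d=2+\lceil1.2216^{2(p-1)/(p-2)}\rceil$.
\end{enumerate}
\end{theorem}

After a linear change of coordinates, part (a) concerns projection onto an ellipsoid, and in that form it also covers short steps. In part (b), one transverse coordinate is large and the others are small and nearly equal. The $\ell_p$ geometry weights these two groups differently, which supplies the anisotropy that $Q_0$ supplies in part (a).

\section{Conclusion}

The instability of slow FW trajectories for $p<3$ is a property of the zigzag. From dimension three on, longer cycles attain the rate $T^{-p/(p-1)}$ stably for every $p\ge2$. Neither a random start nor sufficiently small relative perturbations of the step sizes can therefore guarantee a better exponent.

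\paragraph{Open questions.} Theorem~\ref{thm:main} does not give a single objective on $B_p$ that is slow from almost every start, including starts arbitrarily close to $x^*$. We also do not know whether Theorem~\ref{thm:quadratic}(b) holds, in some dimension, for every $p\in(2,3)$. Finally, our tolerance $\eta$ depends on the instance, and our results say nothing about large perturbations of the steps.

\appendix
\section{Proofs}\label{sec:proofs}

We use two standard facts. The LMO of a strictly convex body is single-valued and continuous on nonzero directions. If differentiable convex functions on $\R^n$ converge pointwise to a differentiable function, then they and their gradients converge locally uniformly \citep[Theorems~10.8 and~25.7]{roc70}.

\begin{lemma}\label{lem:profile}\leavevmode
\begin{enumerate}
\item[(a)] If $\C$ has a profile at $0$, then $(1,0)$ is its only inner unit normal there. Consequently, for each $a>0$, all sufficiently small $x=(u,w)\ne0$ with $u\ge a\norm{x}$ lie in $\inter\C$.
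\item[(b)] Every strongly convex body has profile $\psi_2$ at some boundary point, in suitable affine coordinates.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose that $(c,\rho)$ is an inner normal with $\rho\ne0$. Adding multiples of $(1,0)$ and rescaling shows that $(1,s\rho)$ is an inner normal for all small $s>0$. Then $\sigma(s\rho)=0$, contradicting $\psi(\rho)>0$. Thus the tangent cone at $0$ is $\{u\ge0\}$. The second claim follows because the unit vectors with $u\ge a$ form a compact subset of its interior.

(b) Let $V(\nu)$ be the LMO answer to a unit vector $\nu$. Strong convexity gives $\ip{\nu,x-V(\nu)}\ge c\norm{x-V(\nu)}^2$ for $x\in\C$. Adding two such inequalities shows that $V$ is Lipschitz. It maps the sphere onto $\partial\C$, which has positive $(d-1)$-dimensional measure. By Rademacher's theorem and the area formula, $V$ has an injective differential at some $\nu$.

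Choose orthonormal coordinates with $V(\nu)=0$ and $\nu=(1,0)$. By \eqref{eq:lmo}, $\nabla\sigma(\rho)=H\rho+o(\norm{\rho})$ for some matrix $H$, and the first component of $v(\rho)$ is $O(\norm{\rho}^2)$. Injectivity therefore makes $H$ invertible. Also $s^{-2}\sigma(sy)\to\frac12\ip{y,Hy}$, and the gradients converge to $Hy$. Hence $H$ is symmetric and positive semidefinite, so $H\succ0$. A linear change of $w$ makes $H=I$.
\end{proof}

\begin{lemma}\label{lem:objective}
For every admissible $\varphi$ there is a smooth, strongly convex $f_\varphi$ with $f_\varphi(0)=0$ and $\nabla f_\varphi(0)=0$ that satisfies \eqref{eq:objective}.
\end{lemma}

\begin{proof}
Take a $C^\infty$ function $\omega:\R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. For small $\tau>0$, put
\[
  f_\varphi(u,w)=\tfrac12u^2+\tfrac12\ip{w,Aw}+E(u,w),\qquad
  E(u,w)=\omega(u/\tau)\,u^{2\beta}\chi(u^{-\beta}w),
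\]
with $E=0$ for $u\le0$. Then \eqref{eq:objective} holds for $0<u\le\tau$. The function $E$ is $C^\infty$ off the subspace $Z=\{u=w_1=w_2=0\}$. It is $C^1$ everywhere, since $E=O(u_+^{2\beta})$ and $\nabla E=O(u_+^\beta)$.

On the support of $E$, both $u/\tau$ and $u^{-\beta}(w_1,w_2)$ are bounded. Hence $\partial_u\nabla_wE=O(\tau^\alpha)$ and $\partial_u^2E=O(\tau^{2\alpha})$, with constants independent of $\tau$. For $u>0$, the $w$-block of $\nabla^2f_\varphi$ is $(1-\omega)A+\omega\nabla^2\varphi$, which is bounded and uniformly positive definite. For small $\tau$ we obtain $\mu I\preceq\nabla^2f_\varphi\preceq LI$ off $Z$, with $\mu>0$. Every segment is a limit of segments that miss $Z$, so $f_\varphi$ is $L$-smooth and $\mu$-strongly convex.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:trap}]
(a) By strong convexity, decreasing $\eps$ makes $u$ uniformly small on $U$. Since $\beta>1$, Lemma~\ref{lem:profile}(a) gives $U\subset\inter\C$. Clearly $U$ is open and nonempty.

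Let $x=(u,u^\beta z)$ with $z\in K$. Below, $o(1)$ refers to $u\downarrow0$ and is uniform in $z\in K$ and in $\lambda\in[0,2\max_K\lambda(\cdot)]$. By \eqref{eq:objective},
\begin{equation}\label{eq:grad}
  \nabla f(x)=\bigl(u(1+O(u^{2\alpha})),\;u^\beta\nabla\varphi(z)\bigr).
\end{equation}
This is a positive multiple of $(1,\rho)$ with $\rho=u^\alpha(y+o(1))$. We insert it into \eqref{eq:lmo} and use the locally uniform convergence to the profile. Since $\alpha q=1$, the LMO answer $v$ satisfies
\begin{equation}\label{eq:direction}
  v-x=\Bigl(u\bigl(\ip{y,g}-\psi(y)-1+o(1)\bigr),\;-u^{1-\alpha}(g+o(1))\Bigr).
\end{equation}
The point $x(\lambda)=x+\lambda u^{2\alpha}(v-x)$ therefore has first coordinate $u(1+o(1))$ and rescaled coordinate $z-\lambda g+o(1)$. Applying \eqref{eq:grad} at $x(\lambda)$ and pairing with \eqref{eq:direction} gives
\[
  \ip{\nabla f(x(\lambda)),v-x}=u^2\bigl(\Lambda_z(\lambda)+o(1)\bigr).
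\]
The slopes of $\Lambda_z$ have a positive lower bound on $K$, and $f$ is convex. Hence $\gamma^*=u^{2\alpha}(\lambda(z)+o(1))<1$. Define
\[
  \Delta(z)=-\int_0^{\lambda(z)}\Lambda_z(\lambda)\,d\lambda,
\]
which is continuous and positive on $K$. For small $\eta$, an $\eta$-step satisfies
\begin{equation}\label{eq:onestep}
  z'=F(z)+O(\eta)+o(1),\qquad
  f(x)-f(x')=u^{2\beta}\bigl(\Delta(z)+O(\eta)+o(1)\bigr).
\end{equation}
Since $f(x)=\frac12u^2(1+o(1))$, it follows that
\begin{equation}\label{eq:sharp}
  f(x')^{-\alpha}-f(x)^{-\alpha}=\alpha2^\beta\Delta(z)+O(\eta)+o(1).
\end{equation}
The compact set $F(K)$ has positive distance from the complement of $\inter K$. For small $\eps$ and $\eta$, we thus obtain $x'\in U$ and \eqref{eq:increment}. Summing \eqref{eq:increment} gives $h_T^{-\alpha}=\Theta(T)$, that is, $h_T=\Theta(T^{-q})$.

(b) Choose a norm at each point of the cycle so that each Jacobian, as a map from one norm to the next, has operator norm less than one. On sufficiently small closed balls of equal radius around these points, $F$ contracts the distance to the cycle by a factor $\theta<1$. Their union is a trapping region. By \eqref{eq:onestep}, the distances $r_t$ to the cycle along a $0$-run satisfy $r_{t+1}\le\theta r_t+o(1)$, so $r_t\to0$. Summing \eqref{eq:sharp} gives $T^qh_T\to(\alpha2^\beta\bar\Delta)^{-q}$, where $\bar\Delta$ is the mean of $\Delta$ over the cycle.
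\end{proof}

\begin{lemma}\label{lem:lift}
Suppose that the rescaled map of $(\psi,\varphi)$ on $\R^2$ has a trapping region. For every $n>2$ and all small $\eps>0$, so does the rescaled map on $\R^2\times\R^{n-2}$ of
\[
  \tilde\psi(y,y_\perp)=\psi(y)+\psi_q(y_\perp),\qquad
  \tilde\varphi(z,z_\perp)=\varphi(z)+\tfrac\eps2\norm{z_\perp}^2 .
\]
\end{lemma}

\begin{proof}
Let $K$ be the given region. Write $y_\perp=\eps z_\perp$ and $\tilde K=K\times\{z_\perp:\norm{y_\perp}_\infty\le r\}$. The function \eqref{eq:Lambda} becomes
\[
  \Lambda_z(\lambda)+\eps\lambda\norm{\nabla\psi_q(y_\perp)}^2-\psi_q(y_\perp).
\]
As $r\downarrow0$, its root $\tilde\lambda$ tends to $\lambda(z)$, uniformly on $\tilde K$ and in $\eps\in(0,1]$. Fix $r$ so small that $z-\tilde\lambda g\in\inter K$ always. Each entry $s$ of $y_\perp$ is mapped to $s-\eps\tilde\lambda\sign(s)|s|^{q-1}$. Once $\eps\tilde\lambda r^{q-1}<r$ throughout $\tilde K$, this number lies in $(-r,r)$ for every $s\in[-r,r]$.
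\end{proof}

\begin{lemma}\label{lem:interp}
Let $z_j,y_j\in\R^2$ for $j=0,1,2$ satisfy $\ip{y_j,z_i-z_j}<0$ whenever $i\ne j$. For any matrices $A_j\succ0$ there is an admissible $\varphi$ with $\nabla\varphi(z_j)=y_j$ and $\nabla^2\varphi(z_j)=A_j$.
\end{lemma}

\begin{proof}
Define
\[
  \varphi_j(z)=\ip{y_j,z-z_j}+\tau\sqrt{\tau^2+\ip{z-z_j,A_j(z-z_j)}}\quad(j=0,1,2),\qquad
  \varphi_3(z)=\tfrac12\norm{z}^2-b .
\]
All four functions have positive definite Hessians, and $\varphi_j$ has the required derivatives at $z_j$. For small $\tau$ and large $b$, the function $\varphi_j$ is strictly the largest of the four at $z_j$.

Let $\mathcal M$ be the convolution of the maximum function on $\R^4$ with an even $C^\infty$ probability density of small support. It is convex, and its partial derivatives are nonnegative and sum to one. It equals the maximum wherever one argument exceeds the others by a margin, which can be made arbitrarily small. Put $\varphi=b+\mathcal M(\varphi_0,\dots,\varphi_3)$. Then $\nabla^2\varphi\succeq\sum_j(\partial_j\mathcal M)\nabla^2\varphi_j\succ0$, and $\varphi=b+\varphi_j$ near $z_j$. Since $\varphi_0,\varphi_1,\varphi_2$ grow at most linearly, $\varphi=\frac12\norm{z}^2$ outside a compact set.
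\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:triangle}]
Write $\psi=\psi_q$, and take indices modulo $3$.

\emph{Step 1: the cycle.} Let $\hat y_0,\hat y_1,\hat y_2$ be the vectors $(1,1)$, $(-2,1)$, $(1,-2)$, normalized in $\ell_q$. With $c=2^{q-1}>1$, the gradients $\nabla\psi(\hat y_j)$ are positive multiples of $(1,1)$, $(-c,1)$, $(1,-c)$. Therefore
\begin{equation}\label{eq:obtuse}
  \ip{\nabla\psi(\hat y_i),\hat y_j}<0\quad(i\ne j),\qquad (c-1)(1,1)+(-c,1)+(1,-c)=0 .
\end{equation}
Put $\kappa_j=-\ip{\nabla\psi(\hat y_j),\hat y_{j+1}}>0$. For $y_j=r_j\hat y_j$ with $r_j>0$, condition \eqref{eq:ls} is
\[
  \kappa_jr_{j+1}=r_j^{1-q}-r_j/p .
\]
The right side is a decreasing homeomorphism from $(0,p^{1/q}]$ onto $[0,\infty)$. Thus each $r_{j+1}\ge0$ determines $r_j\in(0,p^{1/q}]$ continuously. The composition of these three maps sends $[0,p^{1/q}]$ continuously into $(0,p^{1/q}]$, so it has a positive fixed point. This gives $y_0,y_1,y_2$ satisfying \eqref{eq:ls}.

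By \eqref{eq:obtuse}, there are $\lambda_j>0$ with $\sum_j\lambda_jg_j=0$. Hence there are points $z_j$ with $z_{j+1}=z_j-\lambda_jg_j$. They satisfy
\[
  \ip{y_j,z_{j+1}-z_j}=-\lambda_j\ip{y_j,g_j}<0,\qquad
  \ip{y_{j+1},z_j-z_{j+1}}=\lambda_j\ip{y_{j+1},g_j}<0 .
\]
Lemma~\ref{lem:interp} now gives an admissible $\varphi$ for which $(z_j)$ is a cycle of $F$. The Hessians $A_j\succ0$ remain free, and $y_j,g_j,\lambda_j$ do not depend on them.

\emph{Step 2: three directions.} No $y_j$ has a zero entry. Thus $\psi$ is $C^\infty$ near $y_j$ with $H_j\succ0$, and $F$ is $C^1$ near the cycle by the implicit function theorem. We have
\[
  \ip{\zeta_1,y_1}=(q-1)(1+\psi(y_1))>0,\qquad
  \ip{\zeta_1,y_2}=(q-1)\ip{g_1,y_2}-\ip{y_2,H_1y_2}<0 .
\]
The vector $g_0$ has negative inner product with both $y_1$ and $y_2$, so it is not parallel to $\zeta_1$. It is not parallel to $g_2$ either. Choose unit vectors
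\[
  \nu_0\perp g_0,\qquad \nu_1\perp\zeta_1,\qquad \nu_2=g_1/\norm{g_1}.
\]
Then $\ip{g_j,\nu_{j+1}}\ne0$ for every $j$.

\emph{Step 3: attraction.} Let the superscript $\perp$ denote rotation by $\pi/2$. Differentiating \eqref{eq:F} and pairing with $g_j^\perp$ gives
\begin{equation}\label{eq:lin2}
  \ip{g_j^\perp,\dot z_{j+1}}=\ip{g_j^\perp,\dot z_j}-\lambda_j\ip{g_j^\perp,H_j\dot y_j}.
\end{equation}
Take $A_j=\eps^{-1}\nu_j\nu_j^\top+\eps\,\nu_j^\perp(\nu_j^\perp)^\top$, and introduce coordinates $(a_j,b_j)$ by
\[
  \dot z_j=a_j\nu_j^\perp+\eps b_j\nu_j,\qquad
  \dot y_j=A_j\dot z_j=\eps a_j\nu_j^\perp+b_j\nu_j .
\]
Equations \eqref{eq:lin2} and \eqref{eq:lin1} form a linear system for $(a_{j+1},b_{j+1})$ whose coefficients are affine in $\eps$. At $\eps=0$ its matrix is $\ip{g_j,\nu_{j+1}}I$, which is invertible. In these coordinates, $DF(z_j)$ therefore converges as $\eps\downarrow0$ to
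\[
  \frac1{\ip{g_j,\nu_{j+1}}}
  \begin{pmatrix}\ip{g_j,\nu_j}&-\lambda_j\ip{g_j^\perp,H_j\nu_j}\\0&\ip{\zeta_j,\nu_j}\end{pmatrix}.
\]
The first diagonal entry vanishes for $j=0$, and the second for $j=1$. The product of the three limits is thus strictly upper triangular. By continuity of the spectral radius, the cycle is attracting for small $\eps>0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:funnel}]
We repeatedly use the following observation. If a nonnegative function vanishes at the minimizer of an objective on a segment, then adding it to the objective does not change that minimizer.

\emph{Step 1: the chord.} Assume $D\neq\emptyset$. By strict convexity, $u_D=\min_{(u,w)\in D}u$ is positive. Fix $\bar z\in\inter K$, and let $\bar x=(\bar u,\bar u^\beta\bar z)\in U$ with $\bar u$ small. Since $n\ge2$, there is a line through $\bar x$ in $\{u=\bar u\}$ orthogonal to $\nabla f(\bar x)$. It meets $\C$ in a chord $[v_1,v_2]$ on which $\bar x$ minimizes $f$. Label the endpoints so that
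\[
  \bar x=\vartheta v_1+(1-\vartheta)v_2,\qquad 0<\vartheta\le\tfrac12 .
\]
As $\bar u\downarrow0$, strict convexity gives $v_i\to0$. By Lemma~\ref{lem:profile}(a), inner unit normals at $v_i$ tend to $(1,0)$. Hence $v_i$ minimizes over $\C$ a linear function $\ell_i(u,w)=u+\ip{\rho_i,w}$ with $\rho_i\to0$.

The set $S=\{x\in U:f(x)<2f(\bar x)\}$ is an open neighborhood of $\bar x$. By Proposition~\ref{prop:trap}, it is invariant under $\eta$-steps for $f$. On $S$ we have $f=\frac12u^2(1+o(1))$ and $\ell_i=u(1+o(1))$, so $\sup_S\ell_i\le(\sqrt2+o(1))\bar u$. On the other hand, $\ell_2(v_2)\le\ell_2(0)=0$ gives
\[
  \ell_2(v_1)\ge\ell_2(\bar x)/\vartheta\ge(2+o(1))\bar u .
\]
Put $\theta_1=u_D/2$ and $\theta_2=3\bar u/2$. Since $\ell_i\to u$ uniformly on $\C$, we can fix $\bar u$ so that
\begin{equation}\label{eq:separate}
  \sup_S\ell_2<\theta_2<\ell_2(v_1)<\min_D\ell_2,\qquad
  \sup_{S\cup\{v_1\}}\ell_1<\theta_1<\min_D\ell_1 .
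\end{equation}
Both added terms vanish on the open set $S$. By the observation, the $\eta$-runs from $S$ for $f$ and for $\tilde f$ coincide, whatever $P_1$ and $P_2$ are.

\emph{Step 2: the second iteration.} Let $f_2=f+P_2(\ell_2-\theta_2)_+^2$. As $P_2\to\infty$, the direction of $\nabla f_2(v_1)$ tends to that of $\nabla\ell_2$. The LMO answer $\hat v$ at $v_1$ then tends to $v_2$, and the minimizer of $f$ on $[v_1,\hat v]$ tends to $\bar x$. Fix $P_2$ so large that this minimizer lies in $S$ and that
\[
  \ip{\nabla f_2(v_1),v_1-x}<0\qquad\text{for all }x\in D .
\]
The latter is possible because $\ell_2(v_1)<\min_D\ell_2$. By the observation, the exact step for $f_2$ from $v_1$ ends in $S$.

The LMO answer and the exact step size are continuous near $v_1$, and $D$ is compact. After decreasing $\eta$, we find an open neighborhood $V\subset\{\ell_1<\theta_1\}$ of $v_1$ and a compact set $S_0\subset S$ such that:
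\begin{enumerate}
\item[(A)] every $\eta$-step for $f_2$ from $V\cap\C$ ends in $S_0$;
\item[(B)] $\ip{\nabla f_2(v),v-x}<0$ for all $v\in V$ and $x\in D$.
\end{enumerate}
Since $\tilde f\ge f_2$, with equality on the open set $V\cup S$, both statements also hold for $\tilde f$, whatever $P_1$ is.

\emph{Step 3: the first iteration.} By \eqref{eq:separate}, the direction of $\nabla\tilde f(x)$ tends to that of $\nabla\ell_1$ uniformly on $D$ as $P_1\to\infty$. Fix $P_1$ so that the LMO answers at all $x\in D$ lie in one compact subset of $V$. By (B) and convexity, the exact step size at every $x\in D$ is $1$. After decreasing $\eta$ once more, every $\eta$-step from $D$ ends in $V$. Now (A) gives $x_2\in S_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In both cases $\C$ has profile $\psi_q$ at a suitable $x^*$, by direct computation in case (i) and by Lemma~\ref{lem:profile}(b) in case (ii). Proposition~\ref{prop:triangle} and Proposition~\ref{prop:trap}(b) give an admissible $\varphi$ with a trapping region for $d=3$. Lemma~\ref{lem:lift} gives one for $d>3$.

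Apply Proposition~\ref{prop:funnel} with $D=\{x\in\C:\norm{x-x^*}\ge\delta\}$, and take $\tilde f$ as the objective. It is smooth, strongly convex and minimized at $x^*$. On the compact set $S_0$, the function $f_\varphi$ lies between two positive constants. Summing \eqref{eq:increment} from $t=2$ proves both bounds, uniformly over all starts and runs. The last assertion follows from Proposition~\ref{prop:trap}(b), because $\varphi$ does not depend on $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:projection}]
\emph{Step 1: the profile.} Let $R$ be the rotation by $2\pi/3$, and put $y_0=(1,0)$ and $\nu=(\sqrt3/2,-1/2)$. Then $\ip{\nu,R^jy_0-y_0}<0$ for $j=1,2$. Apply Lemma~\ref{lem:interp} with points $R^jy_0$, gradients $R^j\nu$ and Hessians $\kappa I$, and average the result over the three rotations. The sublevel set through $y_0$ is an $R$-invariant body with $C^\infty$ boundary and with $0$ in its interior. At $y_0$ it has outer normal $\nu$ and curvature $\kappa$, where $\kappa>0$ is arbitrary. Let $N$ be the multiple of its gauge for which $\psi=N^q/q$ satisfies $\psi(y_0)=1/(2q-1)$.

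\emph{Step 2: the cycle.} Consider the map \eqref{eq:polyak}. At $y_0$ we have $1+\psi=2q\psi=2\ip{g,y_0}$. Hence $F(y_0)=Wy_0=Ry_0$, where $W=I-2\nu\nu^\top$. Since $F$ commutes with $R$, the points $R^jy_0$ form a cycle, and $DF^3(y_0)=(R^{-1}DF(y_0))^3$. Differentiating \eqref{eq:polyak} gives
\[
  DF(y_0)=W\bigl(I-\nu\nu^\top-\lambda\nabla^2\psi(y_0)\bigr),\qquad
  \lambda\nabla^2\psi(y_0)=2(q-1)\nu\nu^\top+k\,e_2e_2^\top .
\]
The last term is $\lambda N^{q-1}\nabla^2N(y_0)$, which has this form because $\nabla^2N(y_0)y_0=0$. The number $k$ is a fixed positive multiple of $\kappa$. Put $B=2q-1\in(1,3]$, and choose $\kappa$ so that $k=B/2$. Since $R^{-1}W=\diag(1,-1)$,
\[
  R^{-1}DF(y_0)=\begin{pmatrix}1-\frac34B&\frac{\sqrt3}4B\\[2pt]-\frac{\sqrt3}4B&\frac34B-1\end{pmatrix}.
\]
This matrix has trace $0$ and determinant $\frac12-\frac38(B-2)^2\in[\frac18,\frac12]$. The cycle is therefore attracting.

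\emph{Step 3: the body.} Let $N^\circ(w)=\max_{N(y)\le1}\ip{y,w}$, and define $\C\subset\R\times\R^2\times\R^{d-3}$ by
\[
  \Gamma(x_1,w,w_\perp)=|x_1|^p+N^\circ(-w)^p+\norm{w_\perp}_p^p\le1 .
\]
The function $N^2/2$ has a Lipschitz gradient, so its conjugate $(N^\circ)^2/2$ is strongly convex. Thus $\Gamma$ is a sum, over blocks of coordinates, of terms $G^{p/2}$ with $G\ge0$ strongly convex on its block. Raise the inequality $G(\frac{a+b}2)+c\norm{a-b}^2\le\frac12(G(a)+G(b))$ to the power $p/2$. Superadditivity and convexity of $s\mapsto s^{p/2}$ give
\[
  G\bigl(\tfrac{a+b}2\bigr)^{p/2}+c^{p/2}\norm{a-b}^p\le\tfrac12\bigl(G(a)^{p/2}+G(b)^{p/2}\bigr).
\]
Summing over the blocks yields $\Gamma(\frac{x+x'}2)\le1-c'\norm{x-x'}^p$ for $x,x'\in\C$. As $\Gamma$ is Lipschitz on bounded sets, $\C$ contains a ball of radius $c''\norm{x-x'}^p$ around the midpoint. Taking convex hulls with $x$ and $x'$ shows that $\C$ is $p$-uniformly convex.

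With $u=1-x_1$, H\"older's inequality gives $\sigma(\rho,\rho_\perp)=(1+N(\rho)^q+\norm{\rho_\perp}_q^q)^{1/q}-1$. The profile at $e_1$ is therefore $\psi(y)+\psi_q(y_\perp)$. By Proposition~\ref{prop:trap} and Lemma~\ref{lem:lift}, minimizing $u^2+\norm{w}^2+\eps\norm{w_\perp}^2$ over $\C$ is stably slow for small $\eps$. Rescaling $w_\perp$ makes this objective a squared distance and preserves $p$-uniform convexity.
\end{proof}

For the last two proofs, write \eqref{eq:mass} with two variables in the coordinates $\xi_i=\log m_i$, and call the resulting map $\mathcal F$. Direct differentiation gives
\begin{equation}\label{eq:derivatives}
  D\mathcal F=I+2bc^\top,\qquad \nabla^2\mathcal F_i=2b_i\,Dc+2b_i(1-b_i)\,cc^\top,
\end{equation}
where
\[
  b_i=\frac{a_i\lambda}{a_i\lambda-1},\qquad
  c_i=\frac{\partial\log\lambda}{\partial\xi_i}=\frac{m_i}{1+m_1+m_2}-\frac{a_im_i}{a_1m_1+a_2m_2}.
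\]

\begin{lemma}\label{lem:four}
For $(a_1,a_2)=(1,1.2216)$, the map $\mathcal F$ has an attracting cycle of period four. Along this cycle, the sum of the four values of $b_2$ exceeds $7$, and the product of the four values of $|1-1.1\lambda|$ is less than $0.1$.
\end{lemma}

\begin{proof}
We exhibit an approximate cycle and correct it with the contraction principle. In this proof, $\norm{\cdot}$ denotes the maximum norm and the operator norms it induces.

Four steps of \eqref{eq:mass} from the rational point $m^{(0)}=(0.5147728,\,0.4681757)$ give the following values, each correct to one unit in its last digit.
\begin{center}\footnotesize
\begin{tabular}{clllll}
\toprule
$j$&$m_1$&$m_2$&$\lambda$&$b$&$c$\\
\midrule
0&$0.514772800$&$0.468175700$&$0.9123748$&$(-10.41224,\ 9.72928)$&$(-0.214105,\ -0.290195)$\\
1&$0.00395251684$&$0.00614401783$&$44.078033$&$(1.02321,\ 1.01892)$&$(-0.341042,\ -0.648962)$\\
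2&$7.33475253$&$17.1582187$&$0.4504817$&$(-0.81978,\ -1.22375)$&$(0.028494,\ -0.067721)$\\
3&$2.21487754$&$3.46977700$&$0.5179047$&$(-1.07428,\ -1.72236)$&$(-0.011865,\ -0.137731)$\\
4&$0.514772807$&$0.468175693$&&&\\
\bottomrule
\end{tabular}
\end{center}
Let $\xi^{(j)}=\log m^{(j)}$ and $G=\mathcal F^4$. The last row, and the product of the four matrices $I+2bc^\top$, give
\[
  \norm{G(\xi^{(0)})-\xi^{(0)}}\le2\cdot10^{-8},\qquad
  \norm{DG(\xi^{(0)})-M}\le0.002,\qquad
  M=\begin{pmatrix}5.748&6.413\\-4.681&-5.166\end{pmatrix}.
\]
Here $\operatorname{tr}M=0.582$, $\det M=0.325085$, and $\norm{(I-M)^{-1}}<17$.

We next bound the variation of $DG$. Everywhere, $\norm{c}_1\le2$. The matrix $Dc$ is a difference of two Hessians of log-sum-exp functions. Each of these is a covariance form, so $Dc$ has norm at most $2$ as a bilinear form. On the ball of radius $3\cdot10^{-5}$ around $\xi^{(j)}$, both $\log\lambda$ and $c$ (in $\ell_1$) therefore move by at most $6\cdot10^{-5}$. With \eqref{eq:derivatives}, this gives the following upper bounds on those balls.
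\begin{center}\small
\begin{tabular}{ccccc}
\toprule
$j$&$\norm{b}$&$\norm{c}_1$&$\norm{D\mathcal F}$&$\norm{D^2\mathcal F}$\\
\midrule
0&10.5&0.51&11.6&105\\
1&1.03&1&1.7&4.2\\
2&1.23&0.10&1.3&5\\
3&1.73&0.16&1.6&7.2\\
\bottomrule
\end{tabular}
\end{center}
The last column uses $\norm{D^2\mathcal F}\le\max_i(4|b_i|+2|b_i(1-b_i)|\norm{c}_1^2)$, and $b_i\in[1,1.03]$ for $j=1$.

Let $X$ be the closed ball of radius $10^{-6}$ around $\xi^{(0)}$. Since $11.6\cdot1.7=19.72$ and $19.72\cdot1.3<25.7$, the first three images of $X$ stay in the balls above. By the chain rule, on $X$,
\[
  \norm{D^2G}\le105\cdot1.7\cdot1.3\cdot1.6+4.2\cdot11.6^2\cdot1.3\cdot1.6+5\cdot19.72^2\cdot1.6+7.2\cdot25.7^2<10^4 .
\]
Hence $\norm{DG-M}\le0.012$ on $X$. The map $\xi\mapsto\xi+(I-M)^{-1}(G(\xi)-\xi)$ has Lipschitz constant at most $17\cdot0.012<0.21$ on $X$, and it moves the center by at most $0.34\cdot10^{-6}$. It is therefore a contraction of $X$, and its fixed point is a fixed point of $G$.

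At that point, $\operatorname{tr}DG$ is within $0.024$ of $\operatorname{tr}M$, and $\det DG$ is within $0.14$ of $\det M$. Thus
\[
  0.55<\operatorname{tr}DG<0.61,\qquad 0.18<\det DG<0.47 .
\]
Since $|\det DG|<1$ and $|\operatorname{tr}DG|<1+\det DG$, both eigenvalues lie in the open unit disk. Along the true cycle, each $\log\lambda$ is within $6\cdot10^{-5}$ of its value on the tabulated orbit. There the sum in the statement is about $7.80$ and the product about $0.037$, so the two remaining claims follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quadratic}]
(a) For $Q=Q_0$, the objective is $2f_\varphi$ with $\varphi(z)=\frac12\ip{z,A_0z}$ and $A_0=\diag(1,1.2216,1.1,\dots,1.1)$. The rescaled map is $y_i'=(1-a_i\lambda)y_i$, with $\lambda$ as in \eqref{eq:mass}. In the $(y_1,y_2)$-plane, the map $y\mapsto\xi$ is a local diffeomorphism off the axes. The cycle of Lemma~\ref{lem:four} therefore lifts to a cycle that returns after eight steps, signs included, and is attracting within this plane. Since $\lambda$ is even in each remaining coordinate, the Jacobians along the cycle are block diagonal. Over four steps, each remaining coordinate has multiplier $\prod(1-1.1\lambda)$, of modulus less than $0.1$. The cycle is thus attracting in $\R^n$, and it lies in a trapping region $K$.

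For $Q$ near $Q_0$, completing the square writes the objective as a positive multiple of $u^2+\ip{w+u\ell,A(w+u\ell)}$, with $\ell\in\R^n$ and $A$ near $A_0$. In the coordinates $(u,w+u\ell)$, the function $\sigma$ is replaced near $0$ by
\[
  (1+\ip{\rho,\ell})\,\sigma\Bigl(\frac{\rho}{1+\ip{\rho,\ell}}\Bigr),
\]
which has the same profile $\psi_2$. The rescaled map depends continuously on $A$, so $K$ remains a trapping region. Proposition~\ref{prop:trap} applies.

(b) Put $k=1.2216$, $N=\lceil k^{2/(2-q)}\rceil$ and $n=N+1$. Since $2-q=(p-2)/(p-1)$, this is the stated dimension. Consider \eqref{eq:polyak} with $\psi=\psi_q$ on $\R^n$. The plane
\[
  \bigl\{(s_1,\ s_2/\sqrt N,\dots,s_2/\sqrt N):s\in\R^2\bigr\}
\]
is invariant under both $\nabla\psi_q$ and $F$. In the orthonormal coordinates $s$, the restriction of $F$ is the map \eqref{eq:polyak} for
\[
  \psi(s)=\tfrac1q\bigl(|s_1|^q+N^{1-q/2}|s_2|^q\bigr).
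\]
As $q\uparrow2$ we have $N^{1-q/2}\to k$. The restricted maps then converge, locally in $C^1$ off the axes, to the map for $\frac12(s_1^2+ks_2^2)$. That map is \eqref{eq:mass} in the variables $m_1=s_1^2/2$ and $m_2=ks_2^2/2$. By Lemma~\ref{lem:four} and the implicit function theorem, for $q$ close to $2$ there is a nearby cycle of length eight that is attracting within the plane.

The orthogonal complement of the plane consists of the vectors whose first entry is zero and whose other entries sum to zero. By symmetry, such a perturbation does not change $\lambda$ to first order. Put $t=\lambda|s_2/\sqrt N|^{q-2}$. One step multiplies the perturbation by $1-(q-1)t$ and multiplies $s_2$ by $1-t$. Since $\prod(1-t)=1$ over the cycle, the multiplier on the complement is
\[
  \prod\frac{1-(q-1)t}{1-t}=\prod\Bigl(1-(2-q)\frac{t}{t-1}\Bigr)=1-(2-q)\bigl(2\Sigma+o(1)\bigr)\qquad(q\uparrow2).
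\]
Here $t\to k\lambda$ at each point of the cycle, and $\Sigma>7$ is the sum in Lemma~\ref{lem:four}. The multiplier lies in $(0,1)$ for $q<2$ close to $2$. The cycle is therefore attracting in $\R^n$, and Proposition~\ref{prop:trap} completes the proof.
\end{proof}

\end{document}
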